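\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\Law}{Law}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\Q}{\mathbf Q}
\newcommand{\one}{\mathbf 1}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\HM}{H_{\mathrm M}}
\newcommand{\xM}{x_{\mathrm M}}
\newcommand{\dd}{\mathrm d}

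\title{Arbitrage and effective utility under endogenous pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a large trader and a market maker who quotes indifference prices from an evaluation that need not be time-consistent. She applies a continuous and monotone certainty equivalent to the conditional law of her book, and takes the worst case over a rectangular set of priors with bounded drifts in a Brownian filtration. We prove a dichotomy. If no continuous, strictly increasing transformation makes the certainty equivalent convex in the probabilities, then for some initial cash holding a single, suitably chosen security yields unbounded profits with vanishing risk. Otherwise a market maker who starts with cash offers no free lunch in any market. In this second case, let the trader choose two bounded securities for each target and each accuracy. Up to a lump sum, the gains he can approximate are then exactly those of a complete market whose market maker has worst-case \emph{expected} utility, the utility function being Debreu's least convex transformation. Under cash invariance this effective market maker uses a $g$-expectation with an explicit driver. For instance, expected shortfall turns into risk neutrality, convex probability weighting disappears, and every shortfall risk measure other than the entropic ones and the mean admits a free lunch.
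\end{abstract}

\section{Introduction}

This paper asks which preferences of a market maker are compatible with the absence of arbitrage when she quotes indifference prices, and how much of these preferences survives repeated trading with a large investor. We allow for any continuous and monotone attitude to risk, combined with multiple priors. Either the market maker can be ruined, or a trader who may choose the securities can make her behave as if she had expected utility.

\vspace{2mm}
In the models of endogenous price impact of Bank and Kramkov \cite{BK1,BK2}, Fukasawa and Stadje \cite{FS} and Nguyen and Stadje \cite{NS}, every order is filled at the price that leaves the utility of the liquidity suppliers unchanged. Hedging and optimal investment in these models are studied in \cite{BG,FS,ARS,NS}. The utility is always an expected utility or a $g$-expectation, and the theory rests on its time consistency. Expected shortfall, expectiles, rank-dependent utility and disappointment aversion are therefore excluded. Indeed, by Kupper and Schachermayer \cite{KS}, law invariance and time consistency essentially force expected utility; see also \cite{Feys} for an axiomatic treatment of inventory market making. Nguyen and Stadje name arbitrage, and other preferences for the market maker, among the questions left open. We show that these two questions have a common answer.

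\vspace{2mm}
A simple example shows what happens without time consistency. Suppose the market maker values a position by the mean of its worst $\alpha$-fraction of outcomes. Let $\eta$ be bounded and known at time $t$, let $E$ be an event of probability $\alpha$ that is independent of the information at $t$, and let $L>2\|\eta\|_\infty$. She values $\eta-L\one_E$ at $\E[\eta]-L$ at time $0$, and at $\eta-L$ at time $t$. A trader who sells her this claim and later buys it back gains $\E[\eta]-\eta$. He has passed on the risk $\eta$ without paying a premium, by bundling it with a risk that she never bears. Our aim is to find the exact limit of such trades for a general preference.

\vspace{2mm}
Write $C$ for the certainty equivalent of the market maker, viewed as a function of the law of her book. Our results are the following.
a) Free lunches are absent in all markets and for all cash endowments if and only if $u\circ C$ is convex under mixtures for some continuous, strictly increasing $u$. If this fails, one security suffices for unbounded profits with vanishing risk (Theorem \ref{th:ftap}).
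b) If it holds, let $u_*$ be the least convex such $u$. In every market, the gains satisfy the budget constraint of a market maker with utility function $u_*$. Every bounded claim that exhausts this budget is a limit of gains in markets with two securities (Theorem \ref{th:main}). Utility maximization over markets and strategies thus becomes a static problem.
c) If $C$ is also cash invariant, then $u_*$ is exponential or linear, and the effective market maker uses a $g$-expectation. Her whole attitude to risk enters through one number (Theorem \ref{th:cash}).
d) We compute $u_*$ for several standard families, and show that a preference that is quasi-concave in the probabilities passes the test in a) only if it is expected utility.

Three features of the setting limit these statements. As in \cite{NS}, the market maker evaluates her book as if she held it until maturity. Her ambiguity is of multiple-priors type, so we do not cover the penalty functions that lie behind a general convex driver. Finally, the securities in the second half of b) depend on the claim and on the accuracy, as is possible over the counter. In a market with prescribed securities we obtain only the budget constraint.

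\vspace{2mm}
The closest earlier work is that of Green \cite{Green}; see also the survey \cite{Machina}. Green lets a manipulator replace the unresolved part of a lottery finitely many times. He relates immunity against such manipulation to quasi-convexity in the probabilities and, for random initial wealth, to the independence axiom. Our elementary trade is his. We find that quasi-convexity is no longer enough once limits of strategies are admitted, and we identify everything that the manipulator can obtain. Weak forms of time consistency of law-invariant risk measures are characterized in \cite{Weber}, and their behavior under mixtures is studied in \cite{AS}. That background risk weakens non-expected-utility risk aversion is known from \cite{SS}, and the persistent gambling of naive prospect theory agents from \cite{ES}. In \cite{Stadje}, $g$-expectations arise as limits of rescaled and recursively composed risk measures. Here nothing is rescaled or composed, and time consistency is produced by the trader.

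The question of when a quasi-convex function has a convex transformation goes back to de Finetti \cite{dF}; see \cite{Kannai}. The existence of an extremal transformation is due to Debreu \cite{Debreu}. Our proof represents this transformation as the value of a gambling problem in the sense of Dubins and Savage \cite{DS}: it is the least probability with which the trader must fail when he tries to move the market maker's certainty equivalent to the bottom of an interval. A nearly optimal gamble is then embedded in the value process of the target claim by successive exit times, in the spirit of \cite{Dubins}. Finally, the positions that the gamble requires are stored at different scales of a single security.

\vspace{2mm}
Section \ref{sec:model} describes the model, and Section \ref{sec:main} states the two main theorems. Section \ref{sec:bsde} treats cash invariance and the connection with BSDEs. Section \ref{sec:ex} contains the examples and Section \ref{sec:concl} concludes. The proofs are given in the appendix.

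\section{The model setting}\label{sec:model}

There are two agents, a Market Maker (she) and a Large Trader (he). We keep the trading mechanism of \cite{NS} and change the evaluation on which the quotes are based.

\subsection{The basic setting}

Fix $T>0$ and a $d$-dimensional Brownian motion $W$ on $(\Omega,\cF,\P)$, with augmented filtration $(\cF_t)_{t\le T}$. The interest rate is zero, stopping times take values in $[0,T]$, and $L^\infty=L^\infty(\cF_T)$.

The beliefs of the Market Maker are given by nonempty compact convex sets $\Gamma_t(\omega)\subset\{q\in\R^d:|q|\le\kappa\}$ whose support function
\[
g_0(t,z):=\max_{q\in\Gamma_t}q\cdot z
\]
is progressively measurable. Her set of priors $\cQ$ consists of the measures $\Q$ with density process $D=\exp(\int q\,\dd W-\frac12\int|q|^2\dd t)$, where $q$ is progressively measurable and $q_t\in\Gamma_t$. The choice $\Gamma=\{0\}$ gives the single prior $\P$. For stopping times $\sigma\le\tau\le\sigma+h$,
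\begin{equation}\label{eq:dens}
\E[(D_\tau/D_\sigma)^2\mid\cF_\sigma]\le e^{\kappa^2h},\qquad
\E^{\Q}[(D_\sigma/D_\tau)^2\mid\cF_\sigma]\le e^{\kappa^2h}.
\end{equation}
In particular, for any events $A_n$ and any $\Q_n\in\cQ$, we have $\Q_n(A_n)\to0$ if and only if $\P(A_n)\to0$.

For $\eta\in L^\infty$ let $\cE_t(\eta):=\essinf_{\Q\in\cQ}\E^\Q[\eta\mid\cF_t]$. By \cite{CE}, this process has a continuous version $M$, which solves the backward stochastic differential equation (BSDE)
\begin{equation}\label{eq:bsde0}
\dd M_t=g_0(t,Z_t)\,\dd t-Z_t\,\dd W_t,\qquad M_T=\eta,
\end{equation}
with a square integrable $Z$.

\subsection{The evaluation of the Market Maker and examples}

Let $\cM$ be the convex set of probability measures on $\R$ with compact support, and $\cM_K$ the subset of those supported by $[-K,K]$. Throughout, $C:\cM\to\R$ satisfies the following conditions.

\vspace{2mm}
\noindent{\bf (C1)} $C(\delta_x)=x$, and $C$ is nondecreasing for first-order stochastic dominance.

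\noindent{\bf (C2)} $C$ is weakly continuous on each $\cM_K$.

\noindent{\bf (C3)} For each $\mu\in\cM$, the function $c\mapsto C(\mu*\delta_c)$ is strictly increasing.

\vspace{2mm}
\noindent At a stopping time $\tau$, the Market Maker evaluates a book $\xi\in L^\infty$ by
\begin{equation}\label{eq:Pi}
\Pi_\tau(\xi):=\essinf_{\Q\in\cQ}C\bigl(\Law_\Q(\xi\mid\cF_\tau)\bigr).
\end{equation}
We assume neither concavity, nor cash invariance, nor time consistency. For $\gamma\in\R$ put $u_\gamma(x):=(1-e^{-\gamma x})/\gamma$, with $u_0(x):=x$.

\begin{example}\label{ex:list}
The following functionals satisfy (C1)--(C3).
\begin{enumerate}
\item \emph{Expected utility.} $C(\mu)=u^{-1}(\int u\,\dd\mu)$, with $u$ continuous and strictly increasing. For $u=u_\gamma$ this is the entropic certainty equivalent, which we denote by $C_\gamma$. In particular, $C_0$ is the mean.
\item \emph{Rank-dependent utility} \cite{Quiggin}. Let $\varphi$ be an increasing homeomorphism of $\R$ onto $\R$, and let $\Psi:[0,1]\to[0,1]$ be continuous, nondecreasing and onto. For $\mu\in\cM_K$,
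\[
\varphi(C(\mu))=\varphi(-K)+\int_{\varphi(-K)}^{\varphi(K)}\Psi\bigl(\mu(\varphi>s)\bigr)\,\dd s .
\]
Up to the sign, expected shortfall is the case $\varphi(x)=x$ and $\Psi(p)=(p-1+\alpha)^+/\alpha$.
\item \emph{Optimized certainty equivalents} \cite{BT}. $C(\mu)=\sup_{m\in\R}\{m+\int\ell(x-m)\,\mu(\dd x)\}$, where $\ell:\R\to\R$ is concave and nondecreasing, $\ell(0)=0$ and $\ell(x)\le x$.
\item \emph{Shortfall functionals.} $C(\mu)$ is the root $c$ of $\int\ell(x-c)\,\mu(\dd x)=0$, where $\ell$ is continuous and strictly increasing with $\ell(0)=0$. Expectiles correspond to $\ell(x)=x^+-kx^-$ with $k>0$.
\end{enumerate}
\end{example}

\subsection{The pricing rule and the gains from trading}

\begin{proposition}\label{pr:price}
For every stopping time $\tau$, every $\xi\in L^\infty$ and every $L\in L^\infty(\cF_\tau)$ there is a unique $c\in L^\infty(\cF_\tau)$ such that $\Pi_\tau(\xi+c)=L$.
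\end{proposition}

The Market Maker has an endowment $\HM\in L^\infty$. A \emph{market} is a vector $S\in(L^\infty)^n$ of terminal payoffs. A \emph{simple strategy} $\theta$ consists of stopping times $0=\tau_0\le\dots\le\tau_m=T$ and of bounded $\cF_{\tau_j}$-measurable positions $\theta_j\in\R^n$, $j<m$. After the trade at $\tau_j$, the book of the Market Maker is $\xi_j=\HM-\theta_j\cdot S+c_j$. The cash $c_j\in L^\infty(\cF_{\tau_j})$ that she has received so far is determined by indifference:
\begin{equation}\label{eq:indiff}
\Pi_{\tau_j}(\xi_j)=\Pi_{\tau_j}(\xi_{j-1}),\qquad \xi_{-1}:=\HM .
\end{equation}
The profit and loss of the Large Trader is
\[
\cI(\theta):=\theta_{m-1}\cdot S-c_{m-1}=\HM-\xi_{m-1}.
\]
For cash-invariant $\Pi$ this is the rule of \cite{FS,NS}. Let $\cG_n(\HM)$ be the set of all $\cI(\theta)$ in all markets with $n$ securities, and let $\cG(\HM):=\bigcup_n\cG_n(\HM)$. We call $X\in L^\infty$ \emph{attainable} if there is a uniformly bounded sequence $X_k\in\cG(\HM)$ such that $(X-X_k)^+\to0$ in probability.

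\subsection{Expected utility maximization}

The Large Trader has initial capital $x_0$, an endowment $H_L\in L^\infty$ and a continuous, nondecreasing utility function $U:\R\to\R$. When he can ask for quotes on any bounded claim, his problem is
\begin{equation}\label{eq:EU}
\sup_{X\in\cG(\HM)}\E[U(x_0+H_L+X)].
\end{equation}

\section{A convexification approach}\label{sec:main}

We first recall the relevant notion of convexity. We then characterize the absence of free lunches and describe the attainable claims.

\subsection{Background: convexifiable functionals}

Convexity on $\cM$ always refers to mixtures of laws. A \emph{segment} is a pair $(\mu^0,\mu^1)\in\cM^2$, and its \emph{level function} is the continuous function
\[
f(p):=C\bigl((1-p)\mu^0+p\mu^1\bigr),\qquad p\in[0,1].
\]

\begin{definition}
A \emph{convexifier} of $C$ is a continuous, strictly increasing $u:\R\to\R$ such that $u\circ C$ is convex on $\cM$. Equivalently, $u\circ f$ is convex for every level function $f$. We call $C$ \emph{convexifiable} if it has a convexifier.
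\end{definition}

\begin{proposition}\label{pr:least}
If $C$ is convexifiable, it has a convexifier $u_*$ such that $u\circ u_*^{-1}$ is convex for every convexifier $u$. The function $u_*$ is unique up to positive affine transformations.
\end{proposition}

We call $u_*$ the \emph{effective utility}. It does not depend on the priors. Proposition \ref{pr:least} is a version of Debreu's theorem \cite{Debreu}. We give a different proof, because we need the representation of $u_*$ that it provides.

\subsection{Necessary and sufficient conditions for no free lunch}

\begin{theorem}\label{th:ftap}
Assume {\rm (C1)--(C3)}.
\begin{enumerate}
\item[(a)] Let $C$ be convexifiable and let $\HM$ be constant. If $X_k\in\cG(\HM)$ are uniformly bounded from below and $X_k^-\to0$ in probability, then $X_k\to0$ in probability.
\item[(b)] Let $C$ not be convexifiable. Then there are a constant endowment $\HM=\xM$, one security $S\in L^\infty$ and simple strategies $\theta^j$ in this security such that
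\[
\cI(\theta^j)\ge-1/j\qquad\text{and}\qquad\cI(\theta^j)\to+\infty\ \text{ in probability}.
\]
\end{enumerate}
\end{theorem}

Thus there is no free lunch with vanishing risk, in any market and for any cash endowment, exactly when $C$ is convexifiable. Note that the market may change with $k$ in (a), whereas it is fixed in (b).

\subsection{The attainable claims and optimal investment}

\begin{theorem}\label{th:main}
Assume {\rm (C1)--(C3)}, let $C$ be convexifiable, and let $\HM\in L^\infty$.
\begin{enumerate}
\item[(a)] Every $X\in\cG(\HM)$ satisfies
\begin{equation}\label{eq:budget}
\inf_{\Q\in\cQ}\E^\Q[u_*(\HM-X)]\ \ge\ u_*(\Pi_0(\HM)).
\end{equation}
\item[(b)] If $X\in L^\infty$ satisfies \eqref{eq:budget} with equality, then $X$ is the limit in probability of a uniformly bounded sequence in $\cG_2(\HM)$. If $\HM$ is constant, the sequence can be taken in $\cG_1(\HM)$.
\end{enumerate}
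\end{theorem}

\begin{corollary}\label{co:main}
Under the assumptions of Theorem \ref{th:main} the following statements hold.
\begin{enumerate}
\item[(i)] A claim $X\in L^\infty$ is attainable if and only if it satisfies \eqref{eq:budget}.
\item[(ii)] The value of Problem \eqref{eq:EU} is
\[
\sup\bigl\{\E[U(x_0+H_L+X)]:\ X\in L^\infty\text{ satisfies \eqref{eq:budget}}\bigr\}.
\]
It does not change if $\cG(\HM)$ is replaced by $\cG_2(\HM)$.
\item[(iii)] The largest attainable constant is the unique root $r=r(\HM)\ge0$ of
\[
\cE_0(u_*(\HM-r))=u_*(\Pi_0(\HM)).
\]
It vanishes for all $\HM\in L^\infty$ if and only if $C$ is of expected utility type.
\end{enumerate}
\end{corollary}

By (iii), the right-hand side of \eqref{eq:budget} equals $\cE_0(u_*(\HM-r))$. So the Market Maker in effect hands over the lump sum $r(\HM)$, and then trades in a complete market as an agent with priors $\cQ$ and utility function $u_*$.

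\begin{remark}
Suppose that $\Pi_\sigma=\Pi_\sigma\circ\Pi_\tau$ whenever $\sigma\le\tau$. Then \eqref{eq:indiff} gives $\Pi_0(\HM-X)=\Pi_0(\HM)$ for all $X\in\cG(\HM)$. The functional $\Pi_0$ is monotone, and by (C2) and \eqref{eq:dens} it is continuous under bounded convergence in probability. This rules out the conclusion of Theorem \ref{th:ftap}(b), and Theorem \ref{th:main}(b) then gives $r\equiv0$. Hence $C$ is of expected utility type. The conclusion of \cite{KS} is thus, in our setting, the time-consistent case of the two theorems.
\end{remark}

\section{Connection with BSDEs}\label{sec:bsde}

We call $C$ \emph{cash invariant} if $C(\mu*\delta_c)=C(\mu)+c$. We call it \emph{positively homogeneous} if multiplying all outcomes by $\lambda>0$ multiplies $C$ by $\lambda$.

\begin{theorem}\label{th:cash}
Assume {\rm (C1)--(C3)} and let $C$ be cash invariant.
\begin{enumerate}
\item[(a)] If $u_\gamma\circ C$ is convex for no $\gamma\in\R$, then the conclusion of Theorem \ref{th:ftap}(b) holds for every constant endowment.
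\item[(b)] Otherwise there is a largest such number $\gamma_*$, and $u_*=u_{\gamma_*}$. For $\xi\in L^\infty$, the process $\Pi^g_t(\xi):=u_*^{-1}(\cE_t(u_*(\xi)))$ solves the BSDE
\begin{equation}\label{eq:driver}
\dd\Pi^g_t=g(t,Z_t)\,\dd t-Z_t\,\dd W_t,\quad\Pi^g_T=\xi,\qquad g(t,z)=g_0(t,z)+\frac{\gamma_*}2|z|^2 .
\end{equation}
A claim $X\in L^\infty$ is attainable if and only if $\Pi^g_0(\HM-X)\ge\Pi_0(\HM)$.
\item[(c)] If $C$ is also positively homogeneous, then it is convexifiable if and only if it is convex on $\cM$, and in this case $\gamma_*=0$.
\end{enumerate}
\end{theorem}

For $\gamma_*\ge0$ the driver \eqref{eq:driver} is convex with at most quadratic growth, so the effective Market Maker is of the type studied in \cite{FS,NS}. In case (b), the least capital $x$ for which $G-x$ is attainable, where $G\in L^\infty$, is $\Pi_0(\HM)-\Pi^g_0(\HM-G)$. This is the complete-market hedging price of \cite{FS}, less the lump sum $r(\HM)=\Pi^g_0(\HM)-\Pi_0(\HM)$.

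\begin{remark}\label{rm:smooth}
If all level functions are twice differentiable, then $\gamma_*$ is the largest $\gamma$ such that $f''\ge\gamma(f')^2$ for each of them. For expected utility, $f''/(f')^2$ is the Arrow--Pratt index. Thus $\gamma_*$ is the smallest risk aversion that the Market Maker displays against any background risk.
\end{remark}

\section{Effective utility of standard preferences}\label{sec:ex}

\begin{proposition}\label{pr:ex}
With the notation and assumptions of Example \ref{ex:list}:
\begin{enumerate}
\item[(i)] A rank-dependent utility is convexifiable if and only if $\Psi$ is convex. In this case $u_*=\varphi$.
\item[(ii)] Every optimized certainty equivalent is convexifiable. It has $\gamma_*=0$, unless it equals $C_\gamma$ for some $\gamma>0$.
\item[(iii)] A finite convex combination $C=\sum_im_iC_{\gamma_i}$, with all $\gamma_i>0$, is convexifiable, and $1/\gamma_*=\sum_im_i/\gamma_i$.
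\end{enumerate}
\end{proposition}

So convex probability weighting has no effect on the effective utility, and any other weighting, such as an inverse S-shaped one, produces a free lunch. Under expected shortfall the effective driver is $g_0$: the Market Maker is paid for ambiguity, but not for risk. If moreover $\cQ=\{\P\}$ and $U$ is concave, Corollary \ref{co:main} and Jensen's inequality show that the value of \eqref{eq:EU} is $U(x_0+\E[H_L+\HM]-\Pi_0(\HM))$.

The next result covers the betweenness preferences of \cite{Dekel}, among them disappointment aversion \cite{Gul}. Its geometric core is that a convex function cannot have straight but non-parallel level lines. This fact is classical; see \cite{Aumann,Reny}.

\begin{proposition}\label{pr:between}
Assume {\rm (C1)--(C3)} and let $C$ be quasi-concave on $\cM$. Then $C$ is convexifiable if and only if it is of expected utility type. In particular, a shortfall functional admits the free lunch of Theorem \ref{th:ftap}(b), for every constant endowment, unless it equals $C_\gamma$ for some $\gamma\in\R$.
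\end{proposition}

\begin{remark}
Passing to the limit is essential here. Let $C$ be a shortfall functional, $\cQ=\{\P\}$ and $\HM=\xM$. Then $\Pi_\tau(\xi)-\xM$ has the sign of $\E[\ell(\xi-\xM)\mid\cF_\tau]$. If $\cI(\theta)\ge0$ and $\P(\cI(\theta)>0)>0$, backward induction in \eqref{eq:indiff} gives $\Pi_0(\HM)<\xM$, which is false. So no simple strategy is an arbitrage, in agreement with \cite{Green}.
\end{remark}

\section{Conclusion}\label{sec:concl}

For market makers of the form \eqref{eq:Pi}, convexifiability of the certainty equivalent is the exact condition for the absence of free lunches from cash endowments. Under this condition, a trader who chooses the securities faces a complete market with worst-case expected utility, or with a $g$-expectation in the cash-invariant case. In this sense the time-consistent models of the literature also describe market makers who are not time-consistent. We have not determined the attainable claims in a prescribed finite market. Ambiguity with a general penalty function and filtrations with jumps also remain open.

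\begin{thebibliography}{99}\small
\bibitem{AS} B. Acciaio and G. Svindland. Are law-invariant risk functions concave on distributions? \emph{Dependence Modeling}, 1:54--64, 2013.
\bibitem{ARS} M. Anthropelos, S. Robertson and K. Spiliopoulos. Optimal investment, derivative demand, and arbitrage under price impact. \emph{Math. Finance}, 31:3--35, 2021.
\bibitem{Aumann} R. J. Aumann. Values of markets with a continuum of traders. \emph{Econometrica}, 43:611--646, 1975.
\bibitem{BG} P. Bank and S. G\"okay. Superreplication when trading at market indifference prices. \emph{Finance Stoch.}, 20:153--182, 2016.
\bibitem{BK1} P. Bank and D. Kramkov. A model for a large investor trading at market indifference prices. I: Single-period case. \emph{Finance Stoch.}, 19:449--472, 2015.
\bibitem{BK2} P. Bank and D. Kramkov. A model for a large investor trading at market indifference prices. II: Continuous-time case. \emph{Ann. Appl. Probab.}, 25:2708--2742, 2015.
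\bibitem{BT} A. Ben-Tal and M. Teboulle. An old-new concept of convex risk measures: the optimized certainty equivalent. \emph{Math. Finance}, 17:449--476, 2007.
\bibitem{CE} Z. Chen and L. Epstein. Ambiguity, risk, and asset returns in continuous time. \emph{Econometrica}, 70:1403--1443, 2002.
\bibitem{Debreu} G. Debreu. Least concave utility functions. \emph{J. Math. Econom.}, 3:121--129, 1976.
\bibitem{dF} B. de Finetti. Sulle stratificazioni convesse. \emph{Ann. Mat. Pura Appl.}, 30:173--183, 1949.
\bibitem{Dekel} E. Dekel. An axiomatic characterization of preferences under uncertainty: weakening the independence axiom. \emph{J. Econom. Theory}, 40:304--318, 1986.
\bibitem{Dubins} L. E. Dubins. On a theorem of Skorohod. \emph{Ann. Math. Statist.}, 39:2094--2097, 1968.
\bibitem{DS} L. E. Dubins and L. J. Savage. \emph{How to Gamble If You Must}. McGraw-Hill, 1965.
\bibitem{ES} S. Ebert and P. Strack. Until the bitter end: on prospect theory in a dynamic context. \emph{Amer. Econom. Rev.}, 105:1618--1633, 2015.
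\bibitem{Feys} F. M. V. Feys. Avellaneda--Stoikov and Cartea--Jaimungal as one framework: a forced uniqueness theorem for inventory market making. arXiv:2606.01477, 2026.
\bibitem{FS} M. Fukasawa and M. Stadje. Perfect hedging under endogenous permanent market impacts. \emph{Finance Stoch.}, 22:417--442, 2018.
\bibitem{Green} J. Green. ``Making book against oneself,'' the independence axiom, and nonlinear utility theory. \emph{Quart. J. Econom.}, 102:785--796, 1987.
\bibitem{Gul} F. Gul. A theory of disappointment aversion. \emph{Econometrica}, 59:667--686, 1991.
\bibitem{Kannai} Y. Kannai. Concavifiability and constructions of concave utility functions. \emph{J. Math. Econom.}, 4:1--56, 1977.
\bibitem{KS} M. Kupper and W. Schachermayer. Representation results for law invariant time consistent functions. \emph{Math. Financ. Econ.}, 2:189--210, 2009.
\bibitem{Machina} M. J. Machina. Dynamic consistency and non-expected utility models of choice under uncertainty. \emph{J. Econom. Lit.}, 27:1622--1668, 1989.
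\bibitem{NS} T. Nguyen and M. Stadje. Utility maximization under endogenous pricing. arXiv:2005.04312, 2020.
\bibitem{Quiggin} J. Quiggin. A theory of anticipated utility. \emph{J. Econom. Behav. Organ.}, 3:323--343, 1982.
\bibitem{Reny} P. J. Reny. A simple proof of the nonconcavifiability of functions with linear not-all-parallel contour sets. \emph{J. Math. Econom.}, 49:506--508, 2013.
\bibitem{SS} Z. Safra and U. Segal. Calibration results for non-expected utility theories. \emph{Econometrica}, 76:1143--1166, 2008.
\bibitem{Stadje} M. Stadje. Extending dynamic convex risk measures from discrete time to continuous time: a convergence approach. \emph{Insurance Math. Econom.}, 47:391--404, 2010.
\bibitem{Weber} S. Weber. Distribution-invariant risk measures, information, and dynamic consistency. \emph{Math. Finance}, 16:419--441, 2006.
\end{thebibliography}

\appendix

\section{Proofs of Section \ref{sec:model}}

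We equip $\cM_K$ with the Wasserstein distance of order one. It metrizes weak convergence, and $\cM_K$ is compact. By (C2), $C$ has a modulus of continuity $\omega_K$ on $\cM_K$. By (C2) and (C3),
\[
\iota_K(c):=\min_{\mu\in\cM_K}\bigl(C(\mu*\delta_c)-C(\mu)\bigr)>0\qquad\text{for }c>0 .
\]
It follows from \eqref{eq:Pi} that $\Pi_\tau$ is monotone and fixes the elements of $L^\infty(\cF_\tau)$. It is also local: if $\xi=\xi'$ on $A\in\cF_\tau$, then $\Pi_\tau(\xi)=\Pi_\tau(\xi')$ on $A$. Finally, for constants $c>0$ with $\|\xi\|_\infty+c\le K$,
\begin{equation}\label{eq:moduli}
\iota_K(c)\le\Pi_\tau(\xi+c)-\Pi_\tau(\xi)\le\omega_K(c).
\end{equation}

\begin{proof}[Proof of Proposition \ref{pr:price}]
Choose versions $F(c)$ of $\Pi_\tau(\xi+c)$ for rational $c$. By \eqref{eq:moduli}, outside a null set $F$ extends to a continuous, strictly increasing function on $\R$, and $|F(c)-c|\le\|\xi\|_\infty$. By locality, $\Pi_\tau(\xi+c)=F(c)$ for $\cF_\tau$-measurable $c$ with finitely many rational values. By monotonicity this extends to all $c\in L^\infty(\cF_\tau)$. Hence $c=F^{-1}(L)$ is the unique solution.
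\end{proof}

\section{Proofs of Section \ref{sec:main}}

\subsection{A gambling problem}

A \emph{plan} of depth $N$ assigns a number $x_w$ to every binary word $w$ of length at most $N$. To every word of length less than $N$ it also assigns a \emph{step}, that is, a number $p_w\in(0,1)$ and a segment $(\mu_w^0,\mu_w^1)$ whose level function $f_w$ satisfies
\[
f_w(0)=x_{w0},\qquad f_w(p_w)=x_w,\qquad f_w(1)=x_{w1}.
\]
Generate a random word by appending to $w$ the letter $1$ with probability $p_w$, and $0$ otherwise. We write $\pi$ for its law, $\pi(w)$ for the probability that it begins with $w$, and $Y_k$ for the number attached to its first $k$ letters. The plan \emph{starts at} $Y_0=x_\emptyset$. The step with segment $(\delta_x,\delta_x)$ is called trivial; by adding trivial steps we may increase the depth of any plan.

A segment \emph{lies in} $[a,b]$ if its level function takes values in $[a,b]$. A plan lies in $[a,b]$ if it starts there and all its segments lie there. It has \emph{mesh} $\eta$ if every $f_w$ has oscillation at most $\eta$. A function $v:[a,b]\to\R$ is \emph{admissible} if $v\circ f$ is convex for the level function $f$ of every segment in $[a,b]$. Then $v(Y_k)$ is a submartingale under every plan in $[a,b]$.

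\begin{lemma}\label{le:v}
For $a<b$, $\eta>0$ and $x\in[a,b]$, let $v_{a,b}(x)$ be the infimum of $\pi(Y_N>a)$ over all plans in $[a,b]$ of mesh $\eta$, and of any depth $N\ge0$, that start at $x$. Then $v_{a,b}$ is the largest admissible function below $\one_{(a,b]}$; in particular, it does not depend on $\eta$. It is nonnegative, nondecreasing, continuous on $[a,b)$, and strictly increasing on the set where it is positive.
\end{lemma}

\begin{proof}
Write $v=v_{a,b}$. Clearly $0\le v\le\one_{(a,b]}$. Take a segment in $[a,b]$ with level function $f$, and choose $\Delta>0$ such that $f$ oscillates by at most $\eta$ on intervals of length $\Delta$. Let $p=(1-\lambda)p_0+\lambda p_1$, where $0<p_1-p_0\le\Delta$ and $0<\lambda<1$. The part of the segment between $p_0$ and $p_1$ gives a step from $f(p)$ to $f(p_0)$ and $f(p_1)$. Following it by nearly optimal plans of equal depth shows that
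\[
v(f(p))\le(1-\lambda)v(f(p_0))+\lambda v(f(p_1)).
\]
So $v\circ f$ is convex on all intervals of length $\Delta$, and hence on $[0,1]$. Thus $v$ is admissible. If $\tilde v\le\one_{(a,b]}$ is admissible, then $\tilde v(x)\le\E^\pi[\tilde v(Y_N)]\le\pi(Y_N>a)$ for every competing plan, so $\tilde v\le v$.

Now let $f$ be the level function of $(\delta_a,\delta_b)$. It is continuous and nondecreasing, and maps $[0,1]$ onto $[a,b]$. The function $\phi=v\circ f$ is convex, with $\phi(0)=0\le\phi\le1$. Hence $\phi$ is nondecreasing, continuous on $[0,1)$, and strictly increasing where it is positive. The two monotonicity statements pass to $v$. If $x_n=f(p_n)\to x<b$, every limit point $p$ of $(p_n)$ satisfies $f(p)=x$ and $p<1$. Therefore $v(x_n)\to v(x)$.
\end{proof}

\begin{lemma}\label{le:regular}
$C$ is convexifiable if and only if $v_{a,b}(x)>0$ whenever $a<x<b$. In this case there is a convexifier $u_*$ such that
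\begin{equation}\label{eq:scale}
v_{a,b}(x)=\frac{u_*(x)-u_*(a)}{u_*(b)-u_*(a)},\qquad a\le x\le b .
\end{equation}
Moreover, the infimum in Lemma \ref{le:v} may then be restricted to plans in which every $f_w$ is nondecreasing.
\end{lemma}

\begin{proof}
If $u$ is a convexifier, the maximality of $v_{a,b}$ gives
\begin{equation}\label{eq:below}
\frac{u-u(a)}{u(b)-u(a)}\le v_{a,b}\quad\text{on }[a,b].
\end{equation}
This proves necessity.

Conversely, assume that $v_{a,b}(x)>0$ whenever $a<x<b$. Let $a'<a<b<b'$, and put $v=v_{a,b}$ and $\bar v=v_{a',b'}$. By Lemma \ref{le:v}, $\bar v$ is continuous and strictly increasing on $[a,b]$, and \eqref{eq:below} holds with $\bar v$ in place of $u$. Hence $v$ is continuous on all of $[a,b]$, with $v(b)=1$. The same argument shows that $\bar v$ is continuous on all of $[a',b']$. Define
\[
\tilde v:=\bar v(a)+(\bar v(b)-\bar v(a))\,v\ \text{ on }[a,b],\qquad
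\tilde v:=\bar v\ \text{ on }[a',b']\setminus[a,b].
\]
Then $\tilde v$ is continuous and $\bar v\le\tilde v\le\one_{(a',b']}$.

We claim that $\tilde v$ is admissible. Let $f$ be the level function of a segment in $[a',b']$, and let $0<p<1$. If $a<f(p)<b$, then $\tilde v\circ f$ is convex near $p$. Otherwise it dominates the convex function $\bar v\circ f$, with equality at $p$. In both cases an affine function touches $\tilde v\circ f$ from below near $p$. A continuous function with this property at every interior point is convex: if it exceeded one of its chords, a strictly concave parabola would touch it from above near some interior point. This proves the claim.

By maximality, $\tilde v=\bar v$. So $v_{a,b}$ is a positive affine transformation of the restriction of $v_{a',b'}$. Consequently the functions $v_{-n,n}$, $n\ge2$, normalized to take the values $0$ and $1$ at $0$ and $1$, are restrictions of one function $u_*$. It is continuous and strictly increasing, and it satisfies \eqref{eq:scale}. It is a convexifier because every segment lies in some $[-n,n]$.

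For the last statement, let $\hat v\ge v_{a,b}$ be the restricted infimum. As in Lemma \ref{le:v}, $\hat v\circ f$ is convex for every nondecreasing level function $f$ with values in $[a,b]$, and $\hat v$ is nondecreasing. By reversing the segment, $\hat v\circ f$ is also convex if $f$ is nonincreasing. For a general $f$, the convexity of $u_*\circ f$ gives a $p_0$ such that $f$ is nonincreasing on $[0,p_0]$ and nondecreasing on $[p_0,1]$. Then $\hat v\circ f$ is convex on both intervals and minimal at $p_0$, so it is convex. Thus $\hat v$ is admissible and $\hat v\le\one_{(a,b]}$, which gives $\hat v\le v_{a,b}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:least}]
By \eqref{eq:scale} and \eqref{eq:below}, $u\circ u_*^{-1}$ lies below its chords. If two convexifiers have the stated property, each is an increasing convex function of the other, so they are affinely related.
\end{proof}

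\begin{lemma}\label{le:singular}
If $C$ is not convexifiable, there are numbers $a_0<\xM$ such that $v_{a,b}(\xM)=0$ for all $a\le a_0$ and all $b>\xM$.
\end{lemma}

\begin{proof}
We make two observations about points $a<x<b$ with $v_{a,b}(x)=0$.

(i) \emph{If $a'\le a$ and $b'\ge b$, then $v_{a',b'}(x)=0$.} Put $\bar v=v_{a',b'}$. On $[a,b]$ the function $\bar v-\bar v(a)$ is admissible and below $\one_{(a,b]}$. Hence $\bar v(x)=\bar v(a)$. Since $\bar v$ is strictly increasing where it is positive, this value is zero.

(ii) \emph{If $x<y<b$ and $v_{a,b}(y)>0$, then $v_{a,y+\eta}(x)=0$ for all $\eta>0$.} Take a plan in $[a,b]$ of mesh $\eta$ that starts at $x$ and has $\pi(Y_N>a)\le\varepsilon$. The maximal inequality for the submartingale $v_{a,b}(Y_k)$ gives $\pi(\max_kY_k\ge y)\le\varepsilon/v_{a,b}(y)$. Make all steps trivial from the first visit to $[y,b]$ on. The new plan lies in $[a,y+\eta]$, and it ends above $a$ with probability at most $\varepsilon+\varepsilon/v_{a,b}(y)$. Now let $\varepsilon\to0$.

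By Lemma \ref{le:regular} there are $a_0<x$ for which
\[
\xM:=\inf\{b>x:\ v_{a_0,b}(x)=0\}
\]
is finite. Let $b>\xM$. By (i), $v_{a_0,b}(x)=0$. Suppose that $v_{a_0,b}(\xM)>0$. Then $\xM>x$, and by continuity $v_{a_0,b}(y)>0$ for some $y\in(x,\xM)$. In view of (ii), this contradicts the definition of $\xM$. So $v_{a_0,b}(\xM)=0$, and (i) completes the proof.
\end{proof}

\subsection{Carrying out a plan with one security}

Let $0<h<1/2$. An \emph{$h$-realization} of a plan of depth $N$ consists of stopping times $\sigma_1\le\tau_1\le\sigma_2\le\dots\le\tau_N\le\sigma_{N+1}$, of $\cF_{\tau_k}$-measurable letters $e_k\in\{0,1\}$, and of a random number of steps $\nu\in\{0,\dots,N\}$ with $\{\nu\ge k\}\in\cF_{\sigma_k}$. Writing $w_k=e_1\dots e_k$, we require that on $\{\nu\ge k\}$
\begin{equation}\label{eq:real}
\sigma_{k+1}\ge\tau_k+h,\qquad
\Bigl|\essinf_{\Q\in\cQ}f_{w_{k-1}}\bigl(\Q(e_k=1\mid\cF_{\sigma_k})\bigr)-x_{w_{k-1}}\Bigr|\le h .
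\end{equation}
Below, $\Phi$ is the standard normal distribution function.

\begin{lemma}\label{le:impl}
For every plan and every $\varepsilon>0$ there is $h_0>0$ such that, for each $h$-realization with $h\le h_0$, some $S^0\in L^\infty(\cF_{\sigma_{N+1}})$ has the following property. Let
\[
S=A+\lambda(S^0+R),\qquad A\in L^\infty(\cF_{\sigma_1}),\quad\lambda>0,\quad\|R\|_\infty\le h^{N+1},
\]
and let the book of the Market Maker at $\sigma_1$ be the constant $x_\emptyset$. Then some simple strategy in $S$ leaves her with a terminal book that differs from $x_{w_\nu}$ by at most $\varepsilon$ almost surely.
\end{lemma}

\begin{proof}
Choose $K$ such that all laws of the plan belong to $\cM_K$. On $\{\nu\ge k\}$ put $U_k:=\Phi((W^1_{\tau_k+h}-W^1_{\tau_k})/\sqrt h)$, and let $\zeta_k$ be the $U_k$-quantile of $\mu^{e_k}_{w_{k-1}}$. Elsewhere put $\zeta_k:=0$. Then $\zeta_k$ is $\cF_{\sigma_{k+1}}$-measurable and $|\zeta_k|\le K$. Define
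\[
S^0:=\sum_{k=1}^Nh^k\zeta_k .
\]
On $\{\nu\ge k\}$, the Large Trader sells $h^{-k}/\lambda$ units of $S$ at $\sigma_k$ and buys them back at $\tau_k$. He makes no other trades. After the trade at $\tau_k$ the book is a cash amount $L_k\in L^\infty(\cF_{\tau_k})$. We put $L_0=x_\emptyset$. By locality, $L_k=L_{k-1}$ on $\{\nu<k\}$.

From now on we work on $\{\nu\ge k,\ w_{k-1}=w\}\in\cF_{\sigma_k}$. The variables $A,\zeta_1,\dots,\zeta_{k-1}$ are known at $\sigma_k$. So the book between $\sigma_k$ and $\tau_k$ has the form $c+\zeta_k+R_k$, where $c$ is $\cF_{\sigma_k}$-measurable and $|R_k|\le(2K+1)h$. By \eqref{eq:indiff},
\begin{equation}\label{eq:LL}
L_{k-1}=\Pi_{\sigma_k}(c+\zeta_k+R_k),\qquad L_k=\Pi_{\tau_k}(c+\zeta_k+R_k).
\end{equation}
Write $o(1)$ for random variables that are bounded by a constant which depends only on $h$, $\kappa$, $C$ and the plan, and which tends to zero with $h$.

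Under $\P$, the variable $U_k$ is uniform given $\cF_{\tau_k}$. By \eqref{eq:dens}, its conditional law under any $\Q\in\cQ$ is within $(e^{\kappa^2h}-1)^{1/2}$ of the uniform law in total variation. Hence, uniformly in $\Q$, the law of $\zeta_k+R_k$ given $\cF_{\tau_k}$ is at Wasserstein distance $o(1)$ from $\mu_w^{e_k}$. Averaging, its law given $\cF_{\sigma_k}$ is at distance $o(1)$ from $(1-p)\mu_w^0+p\mu_w^1$, where $p=\Q(e_k=1\mid\cF_{\sigma_k})$. The uniform continuity of $C$ and \eqref{eq:real} give
\begin{equation}\label{eq:approx}
\Pi_{\sigma_k}(\zeta_k+R_k)=x_w+o(1),\qquad\Pi_{\tau_k}(\zeta_k+R_k)=x_{we_k}+o(1).
\end{equation}
Assume inductively that $L_{k-1}=x_w+o(1)$, and compare the first identities in \eqref{eq:LL} and \eqref{eq:approx}. The lower bound in \eqref{eq:moduli}, together with locality and monotonicity, forces $c=o(1)$. The upper bound in \eqref{eq:moduli} and the second identities then give $L_k=x_{we_k}+o(1)$. After $N$ steps we obtain $L_N=x_{w_\nu}+o(1)$.
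\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{th:main}(a)]
Put $V=u_*\circ C$. We show that, for $\xi\in L^\infty$, $\Q\in\cQ$ and $\sigma\le\tau$,
\begin{equation}\label{eq:sub}
u_*(\Pi_\sigma(\xi))\le\E^\Q[u_*(\Pi_\tau(\xi))\mid\cF_\sigma].
\end{equation}
A conditional law given $\cF_\tau$ depends only on the drift $q$ after $\tau$, and these drifts can be pasted along events of $\cF_\tau$. So the family in \eqref{eq:Pi} is directed downwards, and there are $\Q_n\in\cQ$ with $C(\Law_{\Q_n}(\xi\mid\cF_\tau))\downarrow\Pi_\tau(\xi)$. After changing the drifts before $\tau$, we may assume that $\Q_n=\Q$ on $\cF_\tau$. On the compact set $\cM_K$, the continuous convex function $V$ is a countable supremum of maps $\mu\mapsto\int\psi\,\dd\mu$ with $\psi$ continuous. Jensen's inequality therefore applies and gives
\[
u_*(\Pi_\sigma(\xi))\le V\bigl(\Law_{\Q_n}(\xi\mid\cF_\sigma)\bigr)\le\E^\Q\bigl[V\bigl(\Law_{\Q_n}(\xi\mid\cF_\tau)\bigr)\bigm|\cF_\sigma\bigr].
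\]
Letting $n\to\infty$ proves \eqref{eq:sub}.

For any simple strategy, \eqref{eq:indiff} and \eqref{eq:sub} show that $u_*(\Pi_{\tau_j}(\xi_{j-1}))$, $j=0,\dots,m$, is a $\Q$-submartingale. It starts at $u_*(\Pi_0(\HM))$ and ends at $u_*(\HM-\cI(\theta))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ftap}]
(a) Let $\HM=x$ and fix $\Q\in\cQ$. By \eqref{eq:budget},
\[
0\le\E^\Q[u_*(x)-u_*(x-X_k^+)]\le\E^\Q[u_*(x+X_k^-)-u_*(x)].
\]
The right-hand side tends to zero by bounded convergence. Since $u_*$ is strictly increasing, $X_k^+\to0$ in probability.

(b) Take $\xM$ from Lemma \ref{le:singular}. For each $j\ge1$ there are $a_j\le\xM-j$ and a plan in $[a_j,\xM+1/(2j)]$ that starts at $\xM$ and ends at $a_j$ with probability at least $1-1/j$. Let $N_j\ge1$ be its depth, and put $t_j=T(1-2^{-j})$. Choose $h_j\le h_0$, with $h_0$ from Lemma \ref{le:impl} for $\varepsilon=1/(2j)$, such that $h_j<1/2$ and $2N_jh_j\le t_j-t_{j-1}$. For $0<h'\le h_j$ set $\nu=N_j$, $\sigma_1=t_{j-1}$, $\tau_k=\sigma_k+h'$ and $\sigma_{k+1}=\tau_k+h_j$. Let $e_k=1$ exactly when
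\[
\Phi\bigl((W^1_{\tau_k}-W^1_{\sigma_k})/\sqrt{h'}\bigr)\le p_{w_{k-1}} .
\]
Under $\P$ the word $w_{N_j}$ has law $\pi$. By \eqref{eq:dens} and the continuity of the finitely many $f_w$, condition \eqref{eq:real} holds once $h'$ is small. Lemma \ref{le:impl} now provides $S^0_j\in L^\infty(\cF_{t_j})$.

Choose $\lambda_j>0$ decreasing so fast that $\sum_{i>j}\lambda_i\|S^0_i\|_\infty\le\lambda_jh_j^{N_j+1}$ for all $j$, and let $S:=\sum_j\lambda_jS^0_j$. For each $j$, this security has the form required in Lemma \ref{le:impl}, with $A=\sum_{i<j}\lambda_iS_i^0$. The resulting strategy $\theta^j$ satisfies $|\xM-\cI(\theta^j)-x_{w_{N_j}}|\le1/(2j)$. Hence $\cI(\theta^j)\ge-1/j$ and $\P(\cI(\theta^j)\ge j-1)\ge1-1/j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(b)]
The first security is $\HM$. The Large Trader buys one unit at time $0$ and keeps it, so that the book becomes the constant $x:=\Pi_0(\HM)$. This security is not needed if $\HM$ is constant. It remains to steer the book from $x$ to $\xi:=\HM-X$ with one further security.

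Put $b=-a=\|\xi\|_\infty+1$, and normalize $u=u_*$ by $u(a)=0$ and $u(b)=1$. Then $u=v_{a,b}$ on $[a,b]$, by \eqref{eq:scale}. Let $(M,Z)$ solve \eqref{eq:bsde0} with terminal value $u(\xi)$. By assumption $M_0=u(x)$, and there is $\vartheta>0$ with $\vartheta\le M\le1-\vartheta$. Fix $\varepsilon\in(0,1)$.

\vspace{1mm}
\emph{Step 1: a nearly fair plan.} By Lemmas \ref{le:v} and \ref{le:regular}, there is a plan in $[a,b]$ of depth $N\ge1$ that starts at $x$, has nondecreasing level functions, and satisfies $\pi(Y_N>a)\le u(x)+\varepsilon$. Write $y_w=u(x_w)$. By taking the mesh small we ensure that $0\le y_{w1}-y_{w0}\le\varepsilon$. The drifts
\[
d_w:=(1-p_w)y_{w0}+p_wy_{w1}-y_w
\]
are nonnegative, and $u(x)\le\E^\pi[u(Y_N)]\le\pi(Y_N>a)\le u(x)+\varepsilon$. Since $\min(u,1-u)\le\one_{(a,b]}-u$ on $[a,b]$, it follows that
\begin{equation}\label{eq:fair}
\sum_{|w|<N}\pi(w)\,d_w\le\varepsilon,\qquad\sum_{|w|=N}\pi(w)\min(y_w,1-y_w)\le\varepsilon .
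\end{equation}

\emph{Step 2: the driving process.} By \eqref{eq:dens} and the continuity of $M$, we can choose $0<T'<T''<T$ with $\sup_{\Q\in\cQ}\E^\Q|M_T-M_{T'}|\le\varepsilon$. Let $\tilde Z=Z$ on $[0,T']$, and $\tilde Z_t=((T''-t)^{-1},0,\dots,0)$ on $(T',T'')$. Define
\[
B_t:=M_0+\int_0^tg_0(s,\tilde Z_s)\,\dd s-\int_0^t\tilde Z_s\,\dd W_s,\qquad t<T''.
\]
Then $B=M$ on $[0,T']$. Under the prior with drift $q$, the process $B$ has drift $g_0(t,\tilde Z_t)-q_t\cdot\tilde Z_t\ge0$. By measurable selection there is $\Q^*\in\cQ$ under which this drift vanishes. We write $\E^*$ for its expectation. Under $\Q^*$, the process $B$ is a local martingale whose quadratic variation tends to infinity as $t\uparrow T''$. So its paths are unbounded near $T''$.

\vspace{1mm}
\emph{Step 3: the realization.} Let $h_0$ be given by Lemma \ref{le:impl} for our plan and $\varepsilon$. Choose $h<\min(h_0,1/2,T-T'')$ so small that
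\begin{equation}\label{eq:pause}
N\,\E^*\Bigl[\sup_{|t-s|\le h}|M_t-M_s|\Bigr]\le\varepsilon .
\end{equation}
Put $\Delta_w:=y_{w1}-y_{w0}+\varepsilon/N\in(0,2\varepsilon]$ and $\sigma_1:=0$. On $\{\sigma_k<T'\}$, with $w=w_{k-1}$, let $\tau_k<T''$ be the first time after $\sigma_k$ at which $B-B_{\sigma_k}$ reaches $(1-p_w)\Delta_w$ or $-p_w\Delta_w$. Set $e_k=1$ in the first case and $e_k=0$ in the second, and put $\sigma_{k+1}=\tau_k+h$. Thus
\begin{equation}\label{eq:incr}
B_{\tau_k}-B_{\sigma_k}=(e_k-p_w)\Delta_w .
\end{equation}
On $\{\sigma_k\ge T'\}$ set $\sigma_{k+1}=\tau_k=\sigma_k$ and $e_k=0$. Let $\nu$ be the number of $k\le N$ with $\sigma_k<T'$.

The process $B-B_{\sigma_k}$ is bounded on $[\sigma_k,\tau_k]$. By optional stopping and \eqref{eq:incr}, on $\{\nu\ge k\}$ we have $\Q(e_k=1\mid\cF_{\sigma_k})\ge p_w$ for all $\Q\in\cQ$, with equality for $\Q^*$. Since $f_w$ is nondecreasing, the essential infimum in \eqref{eq:real} equals $x_w$. So we have an $h$-realization. Moreover, by induction on $k$,
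\begin{equation}\label{eq:dom}
\Q^*(\nu\ge k,\ w_k=w)\le\pi(w)\qquad\text{for }|w|=k .
\end{equation}

\emph{Step 4: the tracking error.} For $k\le\nu$ and $w=w_{k-1}$,
\[
y_{w_k}-y_w=d_w+(e_k-p_w)(y_{w1}-y_{w0}).
\]
The last term differs from \eqref{eq:incr} by at most $\varepsilon/N$. Let $\rho:=\sigma_{\nu+1}\wedge T'$. Then
\[
M_\rho-M_0=\sum_{k\le\nu}(B_{\tau_k\wedge T'}-B_{\sigma_k})+\sum_{k\le\nu}(M_{\sigma_{k+1}\wedge T'}-M_{\tau_k\wedge T'}).
\]
In the first sum, $\tau_k>T'$ is possible only for $k=\nu$, and $|B_{\tau_\nu}-B_{\tau_\nu\wedge T'}|\le2\varepsilon$. Since $y_\emptyset=M_0$, we obtain
\[
|y_{w_\nu}-M_\rho|\le\sum_{k\le\nu}d_{w_{k-1}}+3\varepsilon+N\sup_{|t-s|\le h}|M_t-M_s| .
\]
By \eqref{eq:fair}, \eqref{eq:pause} and \eqref{eq:dom}, this gives $\E^*|y_{w_\nu}-M_\rho|\le5\varepsilon$.

On $\{\rho<T'\}$ we have $\nu=N$ and
\[
\vartheta\le\min(M_\rho,1-M_\rho)\le\min(y_{w_N},1-y_{w_N})+|y_{w_N}-M_\rho| .
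\]
By \eqref{eq:fair} and \eqref{eq:dom} again, $\Q^*(\rho<T')\le6\varepsilon/\vartheta$. Altogether,
\[
\E^*|u(x_{w_\nu})-u(\xi)|\le\E^*|y_{w_\nu}-M_\rho|+\Q^*(\rho<T')+\E^*|M_{T'}-M_T|\le6\varepsilon+6\varepsilon/\vartheta .
\]
The measure $\Q^*$ depends on $\varepsilon$, but it belongs to $\cQ$. So \eqref{eq:dens} shows that $x_{w_\nu}\to\xi$ in $\P$-probability as $\varepsilon\to0$. By Lemma \ref{le:impl}, with $S=S^0$, a simple strategy produces a terminal book within $\varepsilon$ of $x_{w_\nu}\in[a,b]$. The corresponding gains are uniformly bounded and converge in probability to $\HM-\xi=X$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:main}]
For $X\in L^\infty$, the function $c\mapsto\cE_0(u_*(\HM-X-c))$ is continuous and strictly decreasing, and it lies below $u_*(\Pi_0(\HM))$ for large $c$. So if $X$ satisfies \eqref{eq:budget}, then $X+c$ satisfies it with equality for a unique $c\ge0$.

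(i) Sufficiency follows from this observation and Theorem \ref{th:main}(b). Conversely, let $X$ be attainable through $(X_k)$. By Theorem \ref{th:main}(a), $X\wedge X_k$ satisfies \eqref{eq:budget}. Bounded convergence under each $\Q\in\cQ$ shows that $X$ does too.

(ii) One inequality follows from Theorem \ref{th:main}(a). For the other, approximate $X+c$ as in Theorem \ref{th:main}(b), and use bounded convergence and the monotonicity of $U$.

(iii) The first statement follows from (i) and the observation above, applied to $X=0\in\cG(\HM)$. Suppose that $C(\mu)=u^{-1}(\int u\,\dd\mu)$. Then $u$ is a convexifier. Any convexifier $\tilde u$ satisfies $\tilde u(C(\mu))\le\int\tilde u\,\dd\mu$ for two-point laws, so $\tilde u\circ u^{-1}$ is convex. Hence $u_*=u$, and $r\equiv0$. Conversely, suppose that $r\equiv0$, and let $\mu\in\cM$. Take for $\HM$ the $\Phi(W^1_h/\sqrt h)$-quantile of $\mu$. By \eqref{eq:dens}, its law tends to $\mu$ as $h\to0$, uniformly over $\cQ$. In the limit, $\int u_*\,\dd\mu=u_*(C(\mu))$.
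\end{proof}

\section{Proofs of Sections \ref{sec:bsde} and \ref{sec:ex}}

\begin{proof}[Proof of Theorem \ref{th:cash}]
Suppose that $C$ is convexifiable, and normalize $u_*(0)=0$. By cash invariance, $u\mapsto u(\cdot+c)$ is a bijection of the set of convexifiers. The uniqueness in Proposition \ref{pr:least} therefore gives
\[
u_*(x+c)=k(c)u_*(x)+u_*(c),\qquad k(c)>0 .
\]
The function $k$ is continuous and satisfies $k(c+c')=k(c)k(c')$, so $k(c)=e^{-\gamma_*c}$ for some $\gamma_*\in\R$. If $\gamma_*=0$, then $u_*$ is additive and hence linear. Otherwise, exchanging $x$ and $c$ gives $u_*(x)(1-e^{-\gamma_*c})=u_*(c)(1-e^{-\gamma_*x})$. In both cases $u_*$ is a positive multiple of $u_{\gamma_*}$. Now $u_\gamma$ is a convexifier if and only if it is a convex function of $u_{\gamma_*}$, that is, if and only if $\gamma\le\gamma_*$.

(a) By the above, $C$ is not convexifiable, so Theorem \ref{th:ftap}(b) applies. Under cash invariance, $\cI(\theta)$ does not depend on the value of a constant endowment.

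(b) Let $(M,\tilde Z)$ solve \eqref{eq:bsde0} with terminal value $u_*(\xi)$, and put $Z=\tilde Z/u_*'(\Pi^g)$. It\^o's formula and the positive homogeneity of $g_0$ give \eqref{eq:driver}. The last statement is Corollary \ref{co:main}(i).

(c) If $C$ is convexifiable, the argument above, with dilations in place of translations, shows that $u_{\gamma_*}(2\,\cdot)$ is an affine function of $u_{\gamma_*}$. Hence $\gamma_*=0$, and $C$ is convex. The converse is immediate.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:ex}]
(i) Let $C^\Psi$ be the functional with the same $\Psi$ and with $\varphi(x)=x$. Then $\varphi(C(\mu))=C^\Psi(\mu\circ\varphi^{-1})$, and $\mu\mapsto\mu\circ\varphi^{-1}$ is an affine bijection of $\cM$. So $u$ convexifies $C$ if and only if $u\circ\varphi^{-1}$ convexifies $C^\Psi$. The functional $C^\Psi$ is cash invariant and positively homogeneous. By its defining formula it is convex if $\Psi$ is convex. The converse holds because $\Psi$ is its level function on $(\delta_0,\delta_1)$. Now apply Theorem \ref{th:cash}(c).

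(ii) $C$ is cash invariant, and it is convex as a supremum of affine functions. So $\gamma_*\ge0$. Choose supergradients $\ell'(x)$ with $\ell'(0)=1$, and put $\psi=1-\ell'$. The set $\mathcal D=\{\mu\in\cM:\int\psi\,\dd\mu=0\}$ is convex and contains $\delta_0$. For $\mu\in\mathcal D$ the supremum is attained at $m=0$, so $C(\mu)=\int\ell\,\dd\mu$. If $C$ is not constant on $\mathcal D$, some level function is affine and not constant, and therefore $\gamma_*=0$.

Otherwise $C=0$ on $\mathcal D$. Then $\delta_x\notin\mathcal D$ for $x\ne0$, so $\psi(x)$ has the sign of $x$. The two-point laws in $\mathcal D$ give $\ell(x)/\psi(x)=\ell(y)/\psi(y)$ for all $x<0<y$. Thus $\psi=\gamma\ell$ for a constant $\gamma>0$. Solving $\ell'=1-\gamma\ell$ gives $\ell=u_\gamma$, and hence $C=C_\gamma$.

(iii) Put $\gamma=(\sum_im_i/\gamma_i)^{-1}$. On any segment, the level function $f_i$ of $C_{\gamma_i}$ satisfies $f_i''=\gamma_i(f_i')^2$. By the Cauchy--Schwarz inequality, $f''=\sum_im_i\gamma_i(f_i')^2\ge\gamma(f')^2$. For the segment $(\delta_0,\delta_L)$ we have $f_i'(0)\to1/\gamma_i$ as $L\to\infty$, so $f''(0)/f'(0)^2\to\gamma$. Remark \ref{rm:smooth} gives $\gamma_*=\gamma$.
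\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:between}]
Expected utility is clearly convexifiable. Conversely, let $u$ be a convexifier. Fix $a<b$ and normalize $u(a)=0$, $u(b)=1$. The function $V=u\circ C$ is convex and quasi-concave, so its level sets $\{V=c\}$ are convex. For $\mu$ supported by $[a,b]$ put
\[
F(s,t):=V\bigl(s\mu+t\delta_b+(1-s-t)\delta_a\bigr),\qquad s,t\ge0,\quad s+t\le1 .
\]
Let $J\subset(0,1)$ be a compact interval. We have $F(s,0)\le s$, and $F(s,1-s)\ge F(0,1-s)\to1$ as $s\to0$. So there is $s_0>0$, independent of $\mu$, such that $F(s,0)<c<F(s,1-s)$ for all $s\le s_0$ and $c\in J$. By convexity, the equation $F(s,t)=c$ then has exactly one root $t(s,c)$, and $F(s,t)\le c$ if and only if $t\le t(s,c)$. It follows that $t(s,c)$ is jointly concave. Since the level sets of $V$ are convex, it is affine in $s$:
\[
t(s,c)=\alpha(c)-s\beta(c).
\]
The function $\alpha$ is defined on $(0,1)$ by $F(0,\alpha(c))=c$. It is continuous and strictly increasing, and it does not depend on $\mu$.

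Comparing $t(s_0/2,c)$ with the mean of $t(0,c-h)$ and $t(s_0,c+h)$ gives, for small $h$ of either sign,
\[
s_0\bigl(\beta(c)-\beta(c+h)\bigr)\le2\alpha(c)-\alpha(c-h)-\alpha(c+h).
\]
Let $c_0,c_1$ be interior points of $J$, in either order. Take $h=(c_1-c_0)/n$ and sum over $c=c_0+jh$, $0\le j<n$. This gives
\[
s_0\bigl(\beta(c_0)-\beta(c_1)\bigr)\le\bigl(\alpha(c_0)-\alpha(c_0-h)\bigr)-\bigl(\alpha(c_1)-\alpha(c_1-h)\bigr),
\]
and the right-hand side tends to zero as $n\to\infty$. Hence $\beta$ does not depend on $c$, and we write $\beta=\beta(\mu)$.

By the convexity of $\{V=c\}$ and the uniqueness of the root, $\beta$ is affine in $\mu$. If $V(\mu)=c\in(0,1)$, then all mixtures of $\mu$ with $\alpha(c)\delta_b+(1-\alpha(c))\delta_a$ belong to $\{V=c\}$. So $t(s,c)=(1-s)\alpha(c)$, that is, $\beta(\mu)=\alpha(V(\mu))$. With $\tilde u=\alpha\circ u$, the function $\tilde u\circ C$ is therefore affine on the laws with compact support in $(a,b)$. This gives $\tilde u(C(\mu))=\int\tilde u\,\dd\mu$ for such laws, first when the support is finite and then in general by (C2). Such a function $\tilde u$ is unique up to positive affine transformations. The functions obtained for the intervals $(-n,n)$ can thus be patched together, and $C$ is of expected utility type.

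Finally, a shortfall functional is quasi-concave and cash invariant. If it is convexifiable, it is therefore of expected utility type. Its utility function is then $u_*$, by the proof of Corollary \ref{co:main}(iii), and $u_*=u_{\gamma_*}$ by Theorem \ref{th:cash}. If it is not convexifiable, Theorem \ref{th:cash}(a) applies.
\end{proof}

\end{document}
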